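\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Design}{\mbox{\sc Design}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Regret Bounds for Online Clustering of Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$-dimensional linear bandits serving $n$ users who fall into $m$ unknown clusters. With no assumption on contexts, arrivals or cluster separation, we show that the minimax regret over $T$ rounds is $\widetilde\Theta(d\sqrt{mT}+\sqrt{dnT})$. The second term is unavoidable already for two clusters. For i.i.d.\ context sets we obtain $\tO(\sqrt{mT}\,(d+d^{3/4}n^{1/4}+\sqrt n))$, which is the optimal rate $\sqrt{mnT}$ once $n\ge d^3$. When clusters are $\gamma$-separated and contexts have minimal eigenvalue $\lambda$, we lower the best known additive cost of clustering from $nd/(\lambda\gamma^2)$ to $n/(\lambda\gamma^2)$, and prove that this is optimal. These results are statistical: the algorithms are not computationally efficient.
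\end{abstract}

\section{Introduction}
A recommendation service usually has many more users than there are distinct tastes. If it knew which users agree, it could pool their feedback and solve one bandit problem per taste. Gentile, Li and Zappella \cite{glz14} asked how much is lost when this grouping is hidden. Their algorithm, CLUB, estimates a profile for every user and stops pooling two users once their estimates are far apart.

CLUB and its successors \cite{lz18,lcll19,lldl25} share two limitations. First, they learn a $d$-dimensional vector per user in order to recover a label worth $\log m$ bits. This is why the best known cost of clustering carries a factor $nd$. Second, their guarantees need separated clusters and diverse contexts. It was asked in \cite{glz14} whether the statistical assumptions can be dropped, and it was suggested there that the inverse square dependence on the separation might come from the proof alone.

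In this paper\footnote{Earlier work, and the tools we borrow from it, are discussed in Appendix \ref{a:related}.} we avoid estimating users individually. Under separation and diversity, this removes the factor $d$ from the cost of clustering, and a lower bound shows that what remains is necessary. Without these assumptions, the answer depends on how contexts are produced. An adaptive adversary can make the payoffs exactly independent of the structure that users share, and thereby force regret $\sqrt{dnT}$. With i.i.d.\ context sets this is impossible: correlations between payoffs of the same user reveal the span of the cluster vectors, and for large $n$ the regret drops to $\sqrt{mnT}$.

\section{Learning Model}\label{s:model}
The users $V=\{1,\dots,n\}$ are split into at most $m\le n$ unknown clusters $V_j$. Cluster $V_j$ has an unknown vector $\bu_j$ in the unit ball of $\R^d$, and $j(i)$ denotes the cluster of user $i$. The horizon $T$ is known.

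In round $t$ the environment presents a user $i_t$ and a finite nonempty subset $C_t$ of the unit ball. Both may depend on the past and on the unknown instance. The learner picks $\bar\bx_t\in C_t$ and sees a payoff $a_t\in[-1,1]$ whose mean, given all that precedes it, is $\bu_{j(i_t)}^\top\bar\bx_t$. The regret is
\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{\bx\in C_t}\bu_{j(i_t)}^\top(\bx-\bar\bx_t).
\]
We let $k\in\{1,\dots,d\}$ bound the dimension of the span of each $C_t$; one can always take $k=d$. We write $\E_t$ for expectation given the past and $i_t$, but not $C_t$. The notation $\tO$ hides logarithmic factors.

The following conditions are in force only where we say so.
\begin{description}
\item[(G)] Distinct cluster vectors are at distance at least $\gamma\in(0,2]$.
\item[(U)] A uniformly drawn element $X$ of $C_t$ satisfies $\E_t[XX^\top]\succeq\lambda I$, where $\lambda>0$.
\item[(S)] Every rule for selecting $\bar\bx_t$ from $C_t$ satisfies $\E_t[\bar\bx_t\bar\bx_t^\top]\succeq\lambda I$.
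\item[(I)] The user sequence is arbitrary but fixed in advance. The sets $C_t$ are i.i.d.\ from an unknown law. Each payoff is drawn afresh from a law depending only on $(i_t,\bar\bx_t)$.
\end{description}
By conditioning, (I) covers users who arrive at random independently of everything else. Condition (S) implies (U). The hypotheses of \cite[Theorem 1]{glz14} imply (G), and they imply (S) with $\lambda/4$ in place of $\lambda$ (Claim 1 there).\footnote{We work with (S) because the variance hypothesis of \cite{glz14} cannot hold for $d\ge2$. It gives $\E(\bz^\top X)^4\le1.1\,(\E(\bz^\top X)^2)^2$ for all $\bz$. After whitening $X$, the left side averages over unit vectors $\bz$ to $3\E\|X\|^4/(d(d+2))\ge3/2$, while the right side is $1.1$. Condition (S) does hold, for instance, for a bounded number of independent uniform unit vectors.}

Two earlier bounds serve as reference. At a constant noise level, which is the case considered throughout, the bound of \cite[Theorem 1]{glz14} contains the terms
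\begin{equation}\label{e:club}
\sqrt{\frac{mdT}{\lambda}}\;\sum_j\sqrt{\frac{|V_j|}{n}}\;+\;\frac{nd}{\lambda\gamma^2}\,\overline{SD}\;+\;\frac{n\sqrt{md}}{\lambda^2},
\end{equation}
where $\overline{SD}=\frac1n\sum_i\sum_j\|\bu_{j(i)}-\bu_j\|$ is at least $(m-1)\gamma$ when there are $m$ clusters. The best later bound we know of \cite{lldl25} assumes (G), (U), i.i.d.\ contexts, uniform arrivals, and known $\gamma$ and $\lambda$. It reads
\begin{equation}\label{e:uniclub}
\tO\Bigl(d\sqrt{mT}+\frac{nd}{\lambda\gamma^2}\Bigr).
\end{equation}

\section{The Algorithms}\label{s:alg}
Fix a $1/T$-net $\cN$ of the unit ball, contained in the ball, with $|\cN|\le(3T)^d$. Both algorithms are built from a forecaster and an exploration rule.

\paragraph{The forecaster.} A \emph{specialist} $s$ is either awake or asleep in each round. When awake, it proposes a vector $\bu_{s,t}\in\cN$. Both decisions depend only on the past and on $i_t$. We use two families, whose initial weights $\omega_s^0$ sum to at most one.
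\begin{itemize}
\item A \emph{set specialist} $(\bu,S)$, with $\bu\in\cN$ and $S\subseteq V$, is awake when $i_t\in S$ and proposes $\bu$. Its initial weight is $n^{-|S|}/(6|\cN|)$.
\item A \emph{list specialist} $(U,N)$, with $U\in\cN^{m'}$, $1\le m'\le n$ and $1\le N\le T$, is awake when $i_t$ has had at least $N$ earlier visits. It proposes the entry of $U$ with least square loss on the first $N$ visits of $i_t$. Its initial weight is $1/(2nT|\cN|^{m'})$.
\end{itemize}
The forecast $\hat\bu_t$ is the weighted average of the proposals of the awake specialists. When \emph{fed} a pair $(\bx_t,a_t)$, the forecaster multiplies the weight of each awake $s$ by
\[
\exp\Bigl(\tfrac18\bigl[(a_t-\hat\bu_t^\top\bx_t)^2-(a_t-\bu_{s,t}^\top\bx_t)^2\bigr]\Bigr).
\]
A list specialist computes the labels of the users from data. Competing with it therefore costs about $md$, with no term proportional to $n$.

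\paragraph{The exploration rule.} Let $F$ be a linear space of functions on a finite set $A$, let $\Delta:A\to[0,\infty)$ have minimum zero, and let $\Psi$ be a positive semidefinite quadratic form on $F$. For a distribution $p$ on $A$, let $\Lambda_p$ be the form $v\mapsto\|v\|_p^2=\E_p v^2$. We identify forms with their matrices in a fixed basis of $F$. Then $\Design(F,\Delta,\Psi,\eta)$ denotes a maximizer over $p$ of
\[
\eta\log\det(\Lambda_p+\Psi)-\E_p\Delta .
\]
Figure \ref{f:1} combines the two ingredients into SPOC (SPecialists Over Clusters).

\begin{figure}[ht]
\hrule\medskip
\textbf{Input:} $\eta>0$ and an integer $N_0\ge0$. In each round $t$:
\begin{enumerate}
\item Receive $i_t$ and $C_t$. Compute $\hat\bu_t$ using both families of specialists.
\item If $i_t$ has had fewer than $N_0$ earlier visits, draw $\bar\bx_t$ uniformly from $C_t$.
\item Otherwise draw $\bar\bx_t$ from $\Design(F,\Delta,0,\eta)$, where $F$ consists of the linear functions on $C_t$ and $\Delta(\bx)=\max_{\bx'\in C_t}\hat\bu_t^\top(\bx'-\bx)$.
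\item Feed $(\bar\bx_t,a_t)$ to the forecaster.
\end{enumerate}
\hrule
\caption{\label{f:1}The SPOC algorithm.}
\end{figure}

The second algorithm, SPOC-S (Figure \ref{f:2}), is meant for condition (I). It treats each $w\in\cN$ as an \emph{arm}. Pulling $w$ means playing $\pi_w(C_t)$, the maximizer of $w^\top\bx$ over $C_t$ under a fixed tie-breaking rule. The visits of each user are cut into consecutive \emph{epochs} of levels $\ell=0,1,\dots$. An epoch of level $\ell$ has $4\tau$ visits, where $\tau=2^\ell$.

Within an epoch, the learner finds a subspace of dimension at most $m$ that nearly contains its current error. It then explores as if the problem had dimension $m$. Users cooperate through three objects kept separately for each level: two forecasters, which use set specialists only, and a distribution $q$ on $\cN^m$, initially uniform. The parameters are
\[
Q=m\bigl(n+d^{3/2}\sqrt n+d^2\bigr),\qquad \epsilon=\sqrt{Q/T},\qquad \nu=\min\{1,\sqrt{d/n}\},\qquad \psi(x)=1+x+x^2 .
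\]

\begin{figure}[ht]
\hrule\medskip
At level $0$, play arbitrarily and set the user's estimate $\hat f:\cN\to\R$ to zero. An epoch of level $\ell\ge1$ runs as follows.
\begin{enumerate}\setcounter{enumi}{-1}
\item \emph{Setup.} Let $\phi(w)$ be the average of $\pi_w(C_t)$ over the rounds of all level-$(\ell-1)$ epochs completed so far, by any user. Set
\[
F=\{\bu^\top\phi(\cdot):\bu\in\R^d\},\qquad \Delta=\max\hat f-\hat f,\qquad p=\Design(F,\Delta,0,\epsilon/d).
\]
\item \emph{Centering} ($\tau$ visits). Pull $w_t\sim p$ and feed $(\phi(w_t),a_t)$ to the first forecaster. Let $\bar g\in F$ be the average of $\hat\bu_t^\top\phi$ over these visits.
\item \emph{Subspace} ($2\tau$ visits). Pull $w_t\sim p$. Let $\hat h,\hat h'\in L^2(p)$ be the averages of the functions $(a_t-\bar g(w_t))\mathbf 1_{w_t}/p(w_t)$ over the first and the last $\tau$ of these visits. For $U\in\cN^m$, let $P_U$ be the orthogonal projection in $L^2(p)$ onto
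\[
W_U=\mathrm{span}\{\bu^\top\phi-\bar g:\bu\in U\},\qquad\mbox{and let}\quad G(U)=\tau\langle P_U\hat h,\hat h'\rangle_p .
\]
Draw $\hat U\sim q$. Then multiply each $q(U)$ by $\psi(\nu G(U))$ and normalize.
\item \emph{Refinement} ($\tau$ visits). Set $\Psi(v)=\frac dm\dist_p^2(v,W_{\hat U})$ and $p'=\Design(F,\Delta,\Psi,\epsilon/(2m))$. Pull $w_t\sim p'$ and feed $(\phi(w_t),a_t)$ to the second forecaster. Let $\bar g'$ be the average of $\hat\bu_t^\top\phi$ over these visits. The estimate for the user's next epoch is
\[
\hat f^+=\arg\min_{v\in F}J(v),\qquad J(v)=\|v-\bar g'\|_{p'}^2+\Psi(v-\bar g).
\]
\end{enumerate}
\hrule
\caption{\label{f:2}The SPOC-S algorithm. Here $\dist_p$ is distance in $L^2(p)$.}
\end{figure}

\subsection{Implementation}
The weight of $(\bu,S)$ factors over $i\in S$, so the sets $S$ need not be enumerated. The net and the lists must be. If $m$ is known, lists of length $m$ suffice, and there are $(3T)^{O(md)}$ of them. Unlike CLUB, then, neither algorithm is practical, and we report no experiments.

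\subsection{Regret Analysis}
All proofs are in the appendix. The first theorem is the direct counterpart of (\ref{e:club}) and (\ref{e:uniclub}). It places no restriction on user arrivals.

\begin{theorem}\label{t:1}
Let $\delta\in(0,1)$, $L=\log(3nT/\delta)$ and $N^*=\lceil1100\,L/(\lambda\gamma^2)\rceil$. For SPOC with any $\eta>0$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item With $N_0=0$ and no further assumption, $R_T=O\bigl(\eta kT+(md+n)L/\eta\bigr)$. The best $\eta$ gives
\[
R_T=O\bigl(\sqrt{k(md+n)TL}\bigr)=\tO\bigl(d\sqrt{mT}+\sqrt{dnT}\bigr).
\]
\item Under (G) and (U), with $N_0\ge N^*$, $R_T=O\bigl(\eta kT+mdL/\eta+nN_0\bigr)$. The best $\eta$ and $N_0$ give
\[
R_T=O\Bigl(\sqrt{kmdTL}+\frac{nL}{\lambda\gamma^2}\Bigr)=\tO\Bigl(d\sqrt{mT}+\frac{n}{\lambda\gamma^2}\Bigr).
\]
\item Under (G) and (S), with $N_0=0$,
\[
R_T=O\Biggl(\eta kT+\min\Biggl\{\sqrt{\frac{mdTL}{\lambda}}+\frac{nL}{\lambda\gamma},\ \ \frac{mdL}{\eta}+\frac{L\sqrt{n(n+md)}}{\lambda\gamma}\Biggr\}\Biggr).
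\]
\end{enumerate}
\end{theorem}

The second theorem needs neither separation nor an eigenvalue condition.

\begin{theorem}\label{t:2}
Under (I), with $m\le d$, SPOC-S satisfies
\[
\E R_T=\tO\Bigl(\sqrt{mT}\,\bigl(d+d^{3/4}n^{1/4}+\sqrt n\bigr)\Bigr).
\]
\end{theorem}

For $m>d$, part 1 of Theorem \ref{t:1} already gives this bound. We turn to lower bounds.

\begin{theorem}\label{t:3}
Let $d\ge2$ and $2\le m\le n$. In each case below, every algorithm has the stated regret on some instance.
\begin{enumerate}
\item For $1\le k\le d$ and $T\ge\max\{md^2,kn\}$, $\E R_T=\Omega\bigl(\sqrt{k(md+n)T}\bigr)$. The term $\sqrt{knT}$ needs only two clusters at distance $\sqrt2$, and at most $k+1$ context vectors per round, chosen as a function of the observed history.
\item For $\gamma\le1$, $\lambda\le1/(100d)$ and $T\ge n/(\lambda\gamma^2)^2$, $\E R_T\ge n/(128\lambda\gamma^2)$. The instance satisfies (G) and (U), and has at most two clusters, uniform arrivals and i.i.d.\ context vectors.
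\item Under (I), for $T\ge\max\{md^2,n\min\{m,d\}\}$, $\E R_T=\Omega\bigl(d\sqrt{mT}+\sqrt{\min\{m,d\}\,nT}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $N_0=0$ and $\eta=1/(dT)$, SPOC knows none of $m$, $\gamma$, $\lambda$. Part 3 of Theorem \ref{t:1} then gives $\tO(\sqrt{mdT/\lambda}+n/(\lambda\gamma))$ under weaker hypotheses than those of \cite{glz14}. Compared with (\ref{e:club}), the first term is smaller by the factor $\sum_j\sqrt{|V_j|/n}$, which is $\sqrt m$ for balanced clusters. The second is smaller by a factor of at least $(m-1)d$, and the third disappears.
\end{remark}

\begin{remark}
Part 2 of Theorem \ref{t:1} saves a factor $d$ in the second term of (\ref{e:uniclub}). Unlike \cite{lldl25}, it uses $m$ to tune $\eta$; tuning without $m$ makes the first term $md\sqrt T$ and leaves the second unchanged. The second term is optimal up to logarithms. Indeed, take $T=\lceil n/(\lambda\gamma^2)^2\rceil$ in part 2 of Theorem \ref{t:3}. As $n$ grows, $\tO(d\sqrt{mT})$ becomes negligible next to $n/(\lambda\gamma^2)$. Thus the dependence on $1/\gamma^2$ is real under (U), while under (S) it improves to $1/\gamma$.
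\end{remark}

\begin{remark}
The first parts of Theorems \ref{t:1} and \ref{t:3} determine the minimax regret of the unrestricted problem, for every $k$, up to a factor $\sqrt{\log(nT)}$. Under (I), our bounds match up to logarithms when $n\ge d^3$, when $n\le md$, and when $m\ge d$. In the remaining range they differ by a factor $\tO(d^{1/4})$, and we do not know the exact rate. For $n\ge d^3$ and $m\le d$, adaptivity of the contexts costs a factor $\widetilde\Theta(\sqrt{d/m})$.
\end{remark}

\appendix
\section{Appendix}
We prove the three theorems, and then discuss related work and open questions. Throughout, $\tilde\bu_j\in\cN$ is within $1/T$ of $\bu_j$, and $U^*\in\cN^m$ lists these vectors, with repetitions if needed.

\subsection{Proof of Theorem \ref{t:1}}
The first three lemmas are variants of known facts, proved here in the form we need. In the first two, a round consists of a random \emph{query} followed by a payoff $a_t\in[-1,1]$, and $\mu_t=\E_t[a_t\mid\mbox{query}]$. The query is $\bar\bx_t$ for SPOC and $w_t$ for SPOC-S. By \emph{predictable} we mean determined by the information on which $\E_t$ conditions.

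\begin{lemma}\label{l:dev}
Let $y_t,y_t'\in[-1,1]$ be the values at the query of two predictable functions, and let $\cT$ be a predictable set of rounds. Put $\alpha_t=\E_t(y_t-\mu_t)^2$, $\beta_t=\E_t(y'_t-\mu_t)^2$ and $Y_t=(a_t-y_t)^2-(a_t-y_t')^2$. With probability at least $1-\delta$,
\[
\sum_{t\in\cT}(\alpha_t-3\beta_t)\le2\sum_{t\in\cT}Y_t+128\log(1/\delta).
\]
\end{lemma}
\begin{proof}
We have $|Y_t|\le4$, $\E_tY_t=\alpha_t-\beta_t$, and $\E_tY_t^2\le16\,\E_t(y_t-y_t')^2\le32(\alpha_t+\beta_t)$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, it follows that $\E_te^{-Y_t/64}\le e^{-(\alpha_t-3\beta_t)/128}$. Hence $\exp\sum_{t\in\cT}\bigl((\alpha_t-3\beta_t)/128-Y_t/64\bigr)$ has expectation at most one. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{l:spec}
Let the vector $\bx_t$ fed to the forecaster be a predictable function of the query, with $\|\bx_t\|\le1$. Let $\cT_s$ be the set of rounds in which $s$ is awake. With probability at least $1-\delta$, every specialist $s$ satisfies
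\[
\sum_{t\in\cT_s}\E_t(\hat\bu_t^\top\bx_t-\mu_t)^2\le3\sum_{t\in\cT_s}\E_t(\bu_{s,t}^\top\bx_t-\mu_t)^2+144\log\frac1{\omega_s^0\,\delta}.
\]
\end{lemma}
\begin{proof}
The map $y\mapsto e^{-(a_t-y)^2/8}$ is concave on $[-1,1]$. By Jensen's inequality the total weight never increases, so each weight stays at most one. With $y_t=\hat\bu_t^\top\bx_t$ and $y_t'=\bu_{s,t}^\top\bx_t$, this says that $\sum_{t\in\cT_s}Y_t\le8\log(1/\omega_s^0)$. Apply Lemma \ref{l:dev} with $\omega_s^0\delta$ in place of $\delta$, and take a union bound.
\end{proof}

\begin{lemma}\label{l:design}
Let $p=\Design(F,\Delta,\Psi,\eta)$, $M=\Lambda_p+\Psi$, and $\rho=\tr(M^{-1}\Lambda_p)\le\dim F$. Let $\bz_w$ be the vector of values of the basis functions at $w\in A$. Then $\E_p\Delta\le\eta\rho$ and, for all $w\in A$ and $v\in F$,
\[
\bz_w^\top M^{-1}\bz_w\le\rho+\Delta(w)/\eta,\qquad v(w)^2\le\bigl(\rho+\Delta(w)/\eta\bigr)\bigl(\|v\|_p^2+\Psi(v)\bigr).
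\]
\end{lemma}
\begin{proof}
The objective is upper semicontinuous and is finite at the uniform distribution. So a maximizer exists, and it has $M\succ0$. The derivative towards the point mass at $w$ is nonpositive:
\[
\eta\,(\bz_w^\top M^{-1}\bz_w-\rho)-\Delta(w)+\E_p\Delta\le0 .
\]
Choosing $w$ with $\Delta(w)=0$ gives the first claim. Dropping $\E_p\Delta$ gives the second, and Cauchy--Schwarz gives the third.
\end{proof}

The next lemma says that, given the right list, labeling a user takes $N^*$ visits. No further factor $d$ is needed.

\begin{lemma}\label{l:label}
In the setting of part 2 or part 3 of Theorem \ref{t:1}, suppose $N^*\le T$. With probability at least $1-\delta/3$, the specialist $(U^*,N^*)$ proposes $\tilde\bu_{j(i_t)}$ whenever it is awake.
\end{lemma}
\begin{proof}
Fix a user $i$ and a cluster $j$ with $\bu_j\ne\bu_{j(i)}$. Apply Lemma \ref{l:dev} to the first $N^*$ visits of $i$, with $y_t=\tilde\bu_j^\top\bar\bx_t$, $y_t'=\tilde\bu_{j(i)}^\top\bar\bx_t$, and failure probability $\delta/(3n^2)$. On these visits $\E_t[\bar\bx_t\bar\bx_t^\top]\succeq\lambda I$. Also $T\ge N^*\ge4/\gamma$. Therefore $\alpha_t\ge\lambda(\gamma-2/T)^2\ge\lambda\gamma^2/4$, while $\beta_t\le T^{-2}$. If all $N^*$ visits take place, then
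\[
2\sum Y_t\ge N^*\lambda\gamma^2/4-3-256L>0,
\]
so $\tilde\bu_j$ has strictly larger loss than $\tilde\bu_{j(i)}$. Take a union bound over $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:1}]
Let $v_t(\bx)=(\bu_{j(i_t)}-\hat\bu_t)^\top\bx$ and $\alpha_t=\E_t\,v_t(\bar\bx_t)^2$. Call a round \emph{late} if its user has had at least $N^*$ earlier visits, and \emph{early} otherwise. Use Lemma \ref{l:spec} with failure probability $\delta/3$. Summing it over the specialists $(\tilde\bu_j,V_j)$ gives the first bound below. In parts 2 and 3, applying it to $(U^*,N^*)$ and using Lemma \ref{l:label} gives the second, which is trivial if $N^*>T$:
\begin{equation}\label{e:est}
\sum_{t=1}^T\alpha_t=O\bigl((md+n)L\bigr),\qquad\sum_{t\ \mathrm{late}}\alpha_t=O(mdL).
\end{equation}
By the Hoeffding--Azuma inequality, $R_T\le\sum_t\E_tr_t+\sqrt{2TL}$ with probability at least $1-\delta/3$. Every claimed bound is $\Omega(\sqrt{TL})$, so it remains to bound $\sum_t\E_tr_t$.

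Consider a round in which $\bar\bx_t$ is drawn from the design $p$, and let $\bx^*$ be optimal in $C_t$. Then
\begin{equation}\label{e:dec}
\E_p\,r_t=\E_p\Delta-\Delta(\bx^*)+v_t(\bx^*)-\E_pv_t .
\end{equation}
Lemma \ref{l:design} gives $\E_p\Delta\le\eta k$ and, by the AM--GM inequality, $v_t(\bx^*)\le\eta k+\Delta(\bx^*)+\|v_t\|_p^2/(4\eta)$. Also $-\E_pv_t\le\eta+\|v_t\|_p^2/(4\eta)$. Averaging over $C_t$ yields
\begin{equation}\label{e:round}
\E_tr_t\le3\eta k+\alpha_t/(2\eta).
\end{equation}
Part 1 follows from (\ref{e:est}) and (\ref{e:round}). So does part 2, since the uniform draws cost at most $2nN_0$ and all other rounds are late.

For part 3, note that $\hat\bu_t$ is predictable, so (S) gives $\lambda\|\bu_{j(i_t)}-\hat\bu_t\|^2\le\alpha_t$. Then (\ref{e:dec}) implies
\begin{equation}\label{e:round2}
\E_tr_t\le\eta k+2\sqrt{\alpha_t/\lambda}.
\end{equation}
There are $T_0\le\min\{T,nN^*\}$ early rounds. By Cauchy--Schwarz and (\ref{e:est}), the sum of $\sqrt{\alpha_t/\lambda}$ over them is $O(\sqrt{T_0(md+n)L/\lambda})$. This quantity is both
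\[
O\Bigl(\sqrt{mdTL/\lambda}+\frac{nL}{\lambda\gamma}\Bigr)\qquad\mbox{and}\qquad O\Bigl(\frac{L\sqrt{n(n+md)}}{\lambda\gamma}\Bigr).
\]
Apart from $O(\eta kT)$, the late rounds contribute $O(\sqrt{mdTL/\lambda})$ by (\ref{e:round2}), and $O(mdL/\eta)$ by (\ref{e:round}). This gives both terms of the minimum.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}
We must show $\E R_T=\tO(\sqrt{QT})$, and may assume $T\ge Q$.

Since the user sequence is fixed, so are the level and the step of every round. The decision in a round depends only on rounds of lower levels, of earlier steps of the same level, and on earlier rounds of the same level and step. We therefore reveal the rounds in order of level, then step, then time, and let $\E_t$ refer to this order. By (I), the set $C_t$ is independent of $w_t$ and of everything revealed before. Hence, for user $i$, pulling $w$ has conditional mean payoff
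\[
f(w)=\bu_{j(i)}^\top\E\,\pi_w(C_1).
\]
The arm $w=\tilde\bu_{j(i)}$ loses at most $2/T$ per round, so it suffices to compete with $\max f$.

In the next three lemmas we fix a level $\ell\ge1$. We attach the index $i$ to quantities of user $i$'s epoch when summing. Sums range over the users who complete the step defining the summand. Let $g=\tilde\bu_{j(i)}^\top\phi\in F$ and $h=f-\bar g$, and set
\[
\zeta=\|f-g\|_\infty,\qquad\cE=\tau\|h\|_p^2,\qquad\cE'=\tau\|f-\bar g'\|_{p'}^2,\qquad D(U)=\tau\dist_p^2(h,W_U)\le\cE .
\]
For the $r$-th user to enter the level, $\phi$ averages at least $2r\tau$ independent sets. Hoeffding's inequality and a union bound over $\cN$ give $\E\zeta^2\le2T^{-2}+O(d\log(3T)/(r\tau))$. Summing over the users who complete Step 1,
\begin{equation}\label{e:Z}
\E Z=\tO(d),\qquad\mbox{where }Z=\sum_i\tau\zeta_i^2 .
\end{equation}

\begin{lemma}\label{l:heavy}
Both $\E\sum_i\cE_i$ and $\E\sum_i\cE_i'$ are $\tO(n+md)$. Moreover, there is $H=O(\log(3nT))$, $H\ge1$, such that, calling $i$ \emph{heavy} when $\cE_i>2H$,
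\[
\E\,\#\{\mbox{heavy users}\}\le\E\sum_{i\ \mathrm{heavy}}\cE_i=\tO(md).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:spec} to the first forecaster with $\delta=1/T$. By convexity, $\cE_i$ is at most the sum of $\|f-\hat\bu_t^\top\phi\|_p^2$ over the visits of $i$ in Step 1. So for a suitable $H$, with probability at least $1-1/T$, the specialists $(\tilde\bu_j,S)$ give
\[
\sum_{i\in S}\cE_i\le3\sum_{i\in S}\tau\zeta_i^2+H(d+|S|)
\]
simultaneously for all $j$ and all sets $S\subseteq V_j$ of users who complete the step.

Taking $S$ maximal gives $\sum_i\cE_i\le3Z+H(md+n)$. Now take $S$ to be the heavy users of $V_j$. Then $H|S|$ is at most half the left side, so $\sum_{\mathrm{heavy}}\cE_i\le6Z+2Hmd$. The failure event adds at most $4$ to the expectations, because $\sum_i\cE_i\le4T$ always. Conclude by (\ref{e:Z}). The same argument for the second forecaster bounds $\E\sum_i\cE'_i$.
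\end{proof}

The next lemma is the source of the improvement. The total error is of order $n$, but the part of it outside the chosen subspaces grows only like $\sqrt n$.

\begin{lemma}\label{l:sub}
$\E\sum_iD_i(\hat U_i)=\tO\bigl(m\sqrt{nd}+md\bigr)$.
\end{lemma}
\begin{proof}
Condition on the lower levels and on Step 1 of all users. This fixes $p$, $h$ and the subspaces of every user, and it determines who is heavy. The Step 2 samples of different users are now independent. In particular, a user's samples are independent of the distribution $q$ from which that user draws $\hat U$.

Write $\hat h=h+\xi$ and $\hat h'=h+\xi'$. The terms $\xi,\xi'$ are independent and centered. Since $|a_t-\bar g(w_t)|\le2$, each satisfies $\E\langle\xi,v\rangle_p^2\le4\|v\|_p^2/\tau$ for all $v$. As $P_U$ has rank at most $m$, we get $\E\|P_U\xi\|_p^2\le4m/\tau$. The three random terms in
\[
G(U)/\tau=\|P_Uh\|_p^2+\langle P_Uh,\xi\rangle_p+\langle P_Uh,\xi'\rangle_p+\langle P_U\xi,\xi'\rangle_p
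\]
are centered and uncorrelated. Therefore
\begin{equation}\label{e:mom}
\E\,G(U)=\cE-D(U),\qquad\E\,G(U)^2\le\cE^2+8\cE+16m .
\end{equation}
Also $D(U^*)\le\tau\zeta^2$, because $g-\bar g\in W_{U^*}$.

A user's update changes $\log q(U^*)$ by
\[
\Phi=\log\psi(\nu G(U^*))-\log\sum_Uq(U)\,\psi(\nu G(U)).
\]
We have $\log\psi(x)\le x+x^2$ for all real $x$. Since $\psi(x)\psi(-x)\ge1$, we also have $\log\psi(x)\ge x-x^2$. For a user who is not heavy, (\ref{e:mom}) thus gives
\[
\E[\Phi\mid q]\ge\nu\Bigl(\sum_Uq(U)D(U)-\tau\zeta^2\Bigr)-O(\nu^2mH^2).
\]
For a heavy user we use $3/4\le\psi(x)\le2+2x^2$, Jensen's inequality, (\ref{e:mom}) and $\cE\le4T$. They give $\E[\Phi\mid q]\ge-O(\log(3nT))$.

The increments $\Phi$ of all users sum to at most $\log|\cN^m|\le md\log(3T)$. Taking full expectations, and using (\ref{e:Z}) and Lemma \ref{l:heavy},
\[
\E\sum_{i\ \mathrm{not\ heavy}}D_i(\hat U_i)=\tO\bigl(d+md/\nu+\nu mn\bigr)=\tO\bigl(m\sqrt{nd}+md\bigr).
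\]
Heavy users contribute $\tO(md)$, by $D\le\cE$ and Lemma \ref{l:heavy}.
\end{proof}

We now show that the total error is multiplied only by $m$, and that only its part outside the subspace is multiplied by $d$.

\begin{lemma}\label{l:ref}
We have $\E_p\Delta\le\epsilon$ and $\E_{p'}\Delta\le2\epsilon$. In a completed epoch, for every $w\in\cN$,
\[
\bigl(f(w)-\hat f^+(w)\bigr)^2\le\Bigl(1+\frac{\Delta(w)}\epsilon\Bigr)\frac B\tau,\qquad B=16m\,\cE'+16d\,D(\hat U)+34d\,\tau\zeta^2 .
\]
Moreover, $\E\sum_iB_i=\tO(Q)$.
\end{lemma}
\begin{proof}
Lemma \ref{l:design} applied to $p$ gives $\E_p\Delta\le\epsilon$. In a basis of $F$ with $\Lambda_p=I$, it also gives $\|\bz_w\|^2\le d(1+\Delta(w)/\epsilon)$.

Let $M=\Lambda_{p'}+\Psi$ and $M_1=\Lambda_{p'}+\frac dmI$. The difference $M_1-M$ is $\frac dm$ times the projection onto $W_{\hat U}$. Hence $\Lambda_{p'}^{1/2}(M^{-1}-M_1^{-1})\Lambda_{p'}^{1/2}$ has rank at most $m$ and eigenvalues in $[0,1]$. It follows that $\rho=\tr(M^{-1}\Lambda_{p'})$ satisfies
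\[
\rho\le m+\tr(M_1^{-1}\Lambda_{p'})\le m+\frac md\,\E_{p'}\|\bz_w\|^2\le2m+\frac m\epsilon\,\E_{p'}\Delta\le2m+\frac\rho2 ,
\]
where the last step is Lemma \ref{l:design} applied to $p'$. Thus $\rho\le4m$ and $\E_{p'}\Delta\le2\epsilon$.

The function $J$ has quadratic part $M$ and is minimized at $\hat f^+$. Therefore
\[
\|g-\hat f^+\|_{p'}^2+\Psi(g-\hat f^+)\le J(g)\le2\Bigl(\frac{\cE'}\tau+\zeta^2\Bigr)+\frac{2d}m\Bigl(\frac{D(\hat U)}\tau+\zeta^2\Bigr).
\]
By Lemma \ref{l:design}, $(g-\hat f^+)(w)^2\le4m(1+\Delta(w)/\epsilon)J(g)$. Combining this with $(f-\hat f^+)^2\le2\zeta^2+2(g-\hat f^+)^2$ and $m\le d$ proves the pointwise bound. Finally, Lemmas \ref{l:heavy} and \ref{l:sub} and (\ref{e:Z}) give
\[
\E\sum_iB_i=\tO\bigl(m(n+md)+d(m\sqrt{nd}+md)+d^2\bigr)=\tO(Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Let $\Gamma=\max f-f$ be a user's true gap function. For an epoch of level at least one, let $z\ge0$ be the least number with $|\Delta-\Gamma|\le\Gamma/2+z$ on $\cN$. At level one, $z\le1$.

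In a completed epoch, Lemma \ref{l:ref}, the AM--GM inequality and $\Delta\le\frac32\Gamma+z$ give
\[
|f-\hat f^+|\le\frac{\epsilon+\Delta}8+\frac{2B}{\epsilon\tau}\le\frac\Gamma2+b,\qquad b=\frac{\epsilon+z}8+\frac{2B}{\epsilon\tau}.
\]
This implies $|\max\hat f^+-\max f|\le b$. So the user's next epoch has $z^+\le2b$, that is,
\[
(2\tau)\,z^+\le\tfrac12\tau z+\tfrac12\tau\epsilon+8B/\epsilon .
\]
Sum over all completed epochs of all users and rearrange:
\[
\sum_{\mathrm{epochs}}\tau z\le4n+\epsilon T+\frac{16}\epsilon\sum_{\mathrm{completed\ epochs}}B .
\]
Since $\Gamma\le2\Delta+2z$, Lemma \ref{l:ref} shows that each of the at most $4\tau$ visits of an epoch has conditional expected regret at most $4\epsilon+2z+2/T$. Level zero costs at most $8n$, and there are $O(\log T)$ levels. Hence
\[
\E R_T=O(n+\epsilon T)+\tO(Q/\epsilon)=\tO(\sqrt{QT}),
\]
where we used $n\le Q\le T$.
\end{proof}

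\subsection{Proof of Theorem \ref{t:3}}
All payoffs below take values $\pm1$. For two such variables with means $a$ and $b$, where $|b|\le1/2$, the KL divergence is at most $(a-b)^2/(1-b^2)\le\frac43(a-b)^2$. In each case we bound the regret averaged over a random instance.

\paragraph{Part 1: the term $\sqrt{knT}$.}
Let $K=\min\{k,\lfloor d/2\rfloor\}\ge k/3$ and $\varepsilon=\frac12\sqrt{Kn/T}\le\frac12$. Draw $A$ uniformly from $\{1,\dots,K\}$, and draw independent uniform signs $\xi_1,\dots,\xi_n$. User $i$ has the vector $(\xi_i\be_A+\be_{K+A})/\sqrt2$, so there are at most two clusters. Users arrive cyclically.

The environment keeps numbers $\mu_{i,a}\in[-1,1]$, initially zero. To user $i$ it offers the zero vector and the $K$ vectors
\[
\bx_a=\sqrt2\,\varepsilon\,(\be_a-\mu_{i,a}\be_{K+a}),\qquad a=1,\dots,K,
\]
which lie in the unit ball. The mean payoff of $\bx_a$ is $\varepsilon(\xi_i-\mu_{i,a})$ if $a=A$, and zero otherwise. If $\bx_a$ is played and the payoff is $y$, the environment sets
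\[
\mu_{i,a}\leftarrow\mu_{i,a}+\varepsilon y\,(1-\mu_{i,a}^2).
\]
This stays in $[-1,1]$ and uses only the observed history.

We claim that, given $A$ and the history, the signs $\xi_i$ are independent with means $\mu_{i,A}$, and the next payoff is a fair sign. We argue by induction. Any choice other than $\bx_A$ yields a fair sign independent of the $\xi_i$, and changes no $\mu_{i,A}$. Suppose $\bx_A$ is played for user $i$, and write $\mu=\mu_{i,A}$. The conditional probability that $\xi_i=s$ and that the payoff is $y$ equals
\[
\frac{1+s\mu}2\cdot\frac{1+y\varepsilon(s-\mu)}2 .
\]
Its sum over $s=\pm1$ is $1/2$. The resulting posterior mean of $\xi_i$ is $\mu+\varepsilon y(1-\mu^2)$, and the other signs are unaffected. This proves the claim.

It follows that the learner's expected payoff is zero, and that the whole history is independent of $A$. Each visit of $i$ raises $\E\sum_a\mu_{i,a}^2$ by at most $\varepsilon^2$, and the current user has had at most $T/n$ earlier visits. By independence, $\E\mu_{i_t,A}^2\le\varepsilon^2T/(nK)=1/4$. The best available vector thus has expected payoff
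\[
\varepsilon\,\E(\xi_{i_t}-\mu_{i_t,A})_+=\frac\varepsilon2\,\E\bigl(1-\mu_{i_t,A}^2\bigr)\ge\frac{3\varepsilon}8 .
\]
Hence $\E R_T\ge\frac3{16}\sqrt{KnT}$.

\paragraph{Part 1: the term $\sqrt{kmdT}$.}
This is the usual hypercube argument \cite[Ch.~24]{ls20}. Take $b=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. Let $N=\lfloor T/(mb)\rfloor\ge dk$ and $\varepsilon=\frac14\sqrt{k/N}$. Give $m$ users independent uniform vectors in $\{\pm\varepsilon\}^d$; these have norm at most $1/4$. Serve each of them $N$ times per block, offering the set $\{\pm k^{-1/2}\}^k$ placed on that block.

Flipping one coordinate of one vector changes the law of the history by KL divergence at most $\frac43N\cdot4\varepsilon^2/k=\frac13$. By Pinsker's inequality, in every round each played coordinate has the wrong sign with probability at least $1/4$. A wrong sign costs $2\varepsilon/\sqrt k$. So $\E R_T\ge mbk\sqrt N/8=\Omega(\sqrt{kmdT})$. The larger of the two bounds proves part 1.

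\paragraph{Part 2.}
Let $\kappa=\lambda\gamma^2\le1/200$ and $\varepsilon=\frac14\sqrt{n/T}\le\kappa/4$. User $i$ has the vector $(\be_2+\xi_i\gamma\be_1)/2$, with independent uniform signs $\xi_i$. Users arrive uniformly at random. Each set consists of $c=\lceil\log_2T\rceil\ge5$ independent copies of the following vector $X$.
\begin{itemize}
\item With probability $1/4$ each, $X$ is one of the two \emph{good} vectors $\be_2/2\pm(\varepsilon/\gamma)\be_1$.
\item Otherwise $X$ is a \emph{bad} vector, uniform on $\{\pm\sqrt{2\lambda}\}^d$.
\end{itemize}
Conditions (G) and (U) hold. Good vectors have mean payoffs $1/4\pm\varepsilon/2$, and bad ones have mean payoff at most $1/10$ in absolute value. So playing a bad vector costs at least $1/8$ whenever a good one is available.

Fix $i$ and the other signs. Let $P_\pm$ be the law of the history when $\xi_i=\pm1$, and let $R_\pm$ be the corresponding expected regret on the visits of $i$. Under $P_+$, the expected number of bad vectors played for $i$ is at most $8R_++T2^{-c}\le8R_++1$. Flipping $\xi_i$ moves the mean payoff of a good vector by $\varepsilon$, and that of a bad one by $\sqrt{2\kappa}$. Thus
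\[
\mathrm{KL}(P_+,P_-)\le\tfrac43\bigl(\varepsilon^2T/n+2\kappa(8R_++1)\bigr)=\tfrac1{12}+\tfrac{64}3\kappa R_++\tfrac83\kappa .
\]
Suppose $R_+\le1/(64\kappa)$. Then the divergence is at most $1/2$, and so is the total variation distance. In each round, independently of the past, with probability at least $1/(2n)$ the user is $i$ and both good vectors are offered. In that event the regrets of any choice under the two signs sum to at least $\varepsilon$. Hence $R_++R_-\ge T\varepsilon/(4n)\ge1/(16\kappa)$.

In all cases, then, $R_++R_-\ge1/(64\kappa)$. Averaging over the signs and summing over $i$ gives $\E R_T\ge n/(128\kappa)$.

\paragraph{Part 3.}
This part is standard. With $k=d$, the hypercube instance uses a single fixed set, so it satisfies (I) and gives $\Omega(d\sqrt{mT})$. For the other term we use the following result from the proof of \cite[Theorem 5.1]{acfs02}. For $N\ge K\ge2$ there is $\varepsilon\le1$ such that, if a uniformly random arm among $K$ has mean $\varepsilon$ and the others have mean zero, every algorithm has expected regret $\Omega(\sqrt{KN})$ in $N$ rounds. Let $K=\min\{m,d\}$ and offer $\{\be_1,\dots,\be_K\}$. Give each user an independent uniform vector in $\{\varepsilon\be_1,\dots,\varepsilon\be_K\}$, and serve each one $N=\lfloor T/n\rfloor$ times. The users are independent, so the regret is $\Omega(n\sqrt{KN})=\Omega(\sqrt{KnT})$. \qed

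\subsection{Related Work}\label{a:related}
The closest papers are \cite{glz14,lz18,lcll19,lldl25}. The leading term $d\sqrt{mT}$ is due to \cite{lz18,lcll19}, and \cite{lcll19} allows nonuniform arrivals. Uniform exploration under (U) was introduced in \cite{lldl25}, which also treats smoothed contexts and obtains the additive term $nd/(\lambda^2\gamma^5)$ when $\gamma$ is unknown. All these algorithms are efficient and do not need $m$. All their bounds depend on separation and diversity, and carry the factor $nd$.

Bounds free of separation are known when the contexts are a fixed orthonormal basis \cite{pal23,lee23}. For that case Lu and Zhang \cite{lz26} reached the optimal rate $\tO(\sqrt{m(n+d)T})$. Theorem \ref{t:2} gives the same rate for $n\ge d^3$ and any distribution of context sets. For smaller $n$, their bound is the better one in their setting.

Clustered users are also a special case of tasks sharing a subspace of dimension $m$. In our notation, \cite{hu21} obtains $\tO(d\sqrt{mT}+\sqrt{mdnT})$ for tasks played in parallel. The bound $\tO(d\sqrt{mT}+m\sqrt{nT})$ of \cite{yang22} needs ellipsoidal action sets and diverse tasks. The bounds of \cite{dwz24,dwz26} drop task diversity, but contain a $T^{2/3}$ term. For a single user with finite context sets, Jin \cite{j26} recently separated adaptive from oblivious contexts, by a construction different from ours.

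Several of our tools are borrowed. Specialists are from \cite{fssw97}, and their use for tasks that share a few experts is from \cite{kaw12}; see also \cite{abr07}. The reduction from bandits to online regression is from \cite{fr20}, and the log-determinant rule with $\Psi=0$ is from \cite{fgmz20}. Part 1 of Theorem \ref{t:1} is a direct combination of these, so the new element in the unrestricted minimax rate is the $\sqrt{knT}$ lower bound.

In SPOC-S, treating greedy policies as arms follows \cite{hyf23}, and the comparison of true and estimated gaps across epochs follows \cite{sx22}. Products of two independent estimates are used to find a shared subspace in \cite{kong20}. Weights over a net of subspaces appear in \cite{dwz24}, and $\psi$ is in the style of Catoni \cite{c12}. To our knowledge, the list specialists, the argument of Lemmas \ref{l:heavy}--\ref{l:ref}, and the two-cluster lower bounds are new.

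\subsection{Open Questions}
Four questions remain. The first is whether the rates above can be reached in polynomial time. The second is the exact rate under (I) when $m<d$ and $md<n<d^3$. The third is the price of not knowing $m$ or $\lambda\gamma^2$ when (S) fails. The last is whether the bounds can be refined for small noise or unbalanced clusters, both of which appear in the reference bound of \cite{glz14} for a known partition.

\end{document}
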